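# Randomized and parallel lower bounds for solving asymmetric variational inequalities by optimization subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Newton method of Zhang and Yang solves optimization problems and linearized variational inequalities over the feasible set X. We ask what rate is possible when X is accessible through optimization problems alone. The objectives may be random, nonconvex and adaptively chosen, and exponentially many may be minimized globally in each round. For a known linear mapping with modulus μ and Lipschitz constant L > μ, we prove that the best relative error after k rounds tends to ρ^k as the dimension grows, where ρ² = (L−μ)/(L+μ). For each ρ′ < ρ, in every sufficiently large even dimension, one random convex set forces every such method to have convergence factor at least ρ′ almost surely. In contrast, if X is a section of a known convex body by an affine subspace of known dimension, with a known Slater margin, one random smooth objective gives any prescribed accuracy with high probability.

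*Key words:* variational inequality problem, Newton's method, optimization oracle, randomized lower bound, concentration of measure.

## 1. Introduction

Given a nonempty closed convex set $X\subseteq R^n$ and a mapping $F:R^n\to R^n$, the problem $VI(X,F)$ asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.$$
If $F$ is the gradient of a convex function, one minimization over $X$ solves it. In the asymmetric case, projection methods and the descent methods of Fukushima [4] and Wu, Florian and Marcotte [15] use a sequence of minimizations.

Zhang and Yang [17] combined such steps with Newton's method. Their algorithm evaluates the regularized gap function by a projection in a metric $G$, and it minimizes quadratic models over the intersection of $X$ with a trust region. These are optimization problems over $X$. Its quadratic convergence comes from the remaining step, which solves an asymmetric linearized variational inequality. We study how much of this speed can be kept if that step is also replaced by optimization problems.

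Known lower bounds for monotone problems mostly hide the mapping and reveal it through values or resolvents; see [9, 13, 16], and [18] for randomized methods. Other bounds treat specific oracles, such as linear minimization [7], Euclidean projection [19] and best responses in finite games [6]. Closest in technique are the parallel and randomized bounds of Nemirovski [12] and Diakonikolas and Guzmán [2], and the bound of Woodworth and Srebro [14] for proximal oracles. From these works we take random orthonormal directions and thresholds that make undiscovered directions irrelevant. We know of no published bound that allows global minimization of arbitrary objectives.

Such an oracle may examine every part of $X$ at once, so a different argument is needed. We show that a minimizer subject to one random constraint $\langle u,x\rangle\ge\beta(x)$ gains almost no component along the rotated direction $iu$, whatever the objective is. It follows that in high dimension randomization, parallelism and nonconvex objectives together cannot improve on the Peaceman–Rachford factor $\rho$, which needs only one Euclidean projection per round.

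The thresholds are essential. Using Falconer's theorem on prescribed projections [3], we show that hidden equality constraints can be defeated by a single random objective.

Section 2 describes the model and recalls the upper bound. Section 3 constructs the random feasible sets, and Section 4 proves the lower bounds. Section 5 treats equality constraints, and Section 6 contains some remarks.

## 2. Preliminaries

**Definition 2.1** A *ranking* is a Borel linear order $\preceq$ on $R^n$ in which every nonempty compact set has a least point, depending in a Borel way on the set.

Every lower semicontinuous $\theta:R^n\to R\cup\{+\infty\}$ defines a ranking: compare values of $\theta$, and break ties lexicographically. The least point of a compact set is then a global minimizer. The value $+\infty$ permits additional constraints, such as trust regions.

**Definition 2.2** A *method of width $Q$* knows $F$ but not the compact convex set $X$. In each round it names at most $Q$ rankings and receives the least point of $X$ for each. After round $k$ it produces an estimate $x^k\in R^n$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed independent of $X$.

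Fix $0<\mu<L$ and put
$$\rho:=\sqrt{(L-\mu)/(L+\mu)}.$$
We identify $R^{2m}$ with $C^m$, with inner product $\langle x,y\rangle=\operatorname{Re}\sum x_j\bar y_j$. For $0<t<1$ let
$$\omega_t:=\frac{1-it}{1+it},\qquad c_t:=\operatorname{Re}\omega_t=\frac{1-t^2}{1+t^2}.$$
Since $c_\rho=\mu/L$, the linear mapping
$$F_0(x):=L\omega_\rho x$$
is strongly monotone with modulus $\mu$ and has Lipschitz constant $L$. Scaling $F$ does not change the solution, so we take $L=1$ in the proofs.

The following rate of the Peaceman–Rachford method [8] is known; see [5].

**Lemma 2.1** *Let $F$ be strongly monotone with modulus $\mu$ and $L$-Lipschitz on $R^n$. A deterministic method using one Euclidean projection per round achieves $\|x^k-x^*\|\le2\rho^k\|x^*\|$. For $F=F_0$ the factor 2 can be omitted.*

*Proof.* Set $x^0=0$ and define $x^{k+1}$ by
$$(I+F)(x^{k+1})=(2\,Proj_X-I)(x^k-F(x^k)).$$
The solution is a fixed point, and $2\,Proj_X-I$ is nonexpansive. For $e^k=x^k-x^*$ and $g^k=F(x^k)-F(x^*)$ we have $2\langle e^k,g^k\rangle\ge\mu(\|e^k\|^2+\|g^k\|^2)$. Hence
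$$\|e^{k+1}+g^{k+1}\|\le\|e^k-g^k\|\le\rho\|e^k+g^k\|.$$
In general $\|e^k\|\le\|e^k+g^k\|\le2\|e^k\|$, and for $F_0$ the middle term equals $|1+\omega_\rho|\,\|e^k\|$. □

We also use Lévy's inequality [10, Chapter 14] and a special case of Falconer's theorem [3]; see also [11, Chapter 9].

**Lemma 2.2** *Let $u$ be uniform on the unit sphere of $C^d$, and let $g$ be 1-Lipschitz with median $M$. For $s>0$, each of the events $g(u)\ge M+s$ and $g(u)\le M-s$ has probability at most $2e^{-ds^2}$.*

**Lemma 2.3** *Let $1\le s<n$, and let $\mathcal O$ be an open set of $s$-dimensional linear subspaces of $R^n$. There is a Borel set whose orthogonal projection onto $V$ has positive $s$-dimensional measure for almost every $V\in\mathcal O$, and measure zero for almost every $V\notin\mathcal O$.*

## 3. Random feasible sets

Let $B$ be the closed ball of radius 2 about the origin of $C^m$, and let $0<\delta\le1$. The next proposition is the main tool. It uses no regularity of the objective, only transitivity of the ranking.

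**Proposition 3.1** *Let $u$ be uniform on the unit sphere of a complex subspace of dimension $d$. Fix a ranking, a set $Y\subseteq B$ and a function $\beta:Y\to R$ such that*
$$Y(u):=\{x\in Y\mid\langle u,x\rangle\ge\beta(x)\}$$
*is nonempty, compact and measurable in $u$. Then its least point $x(u)$ satisfies*
$$P\{\langle iu,x(u)\rangle>\delta\}\le20\exp(-d\delta^4/576).$$

*Proof.* Call this event $S$, suppose that $p:=P(S)>0$, and write $e_0=\exp(-d\delta^4/576)$. Put $\varphi=\arctan(\delta/2)$. For $u\in S$,
$$\langle e^{i\varphi}u-u,x(u)\rangle\ge\delta\sin\varphi-2(1-\cos\varphi)=2\sqrt{1+\delta^2/4}-2\ge\delta^2/6.$$
Thus $x(u)\in Y(w)$ whenever $\|w-e^{i\varphi}u\|\le\delta^2/12$, and so
$$u\in S,\quad\|w-e^{i\varphi}u\|\le\delta^2/12\quad\Longrightarrow\quad x(w)\preceq x(u).\tag{1}$$

We next find an approximate median. Let $u,u'$ be independent and uniform on $S$. Let $T$ be the set of $u\in S$ for which $P\{x(u')\preceq x(u)\mid u\}<1/5$, and let $s=P\{u\in T\}$. By symmetry,
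$$s^2/2\le P\{u,u'\in T,\ x(u')\preceq x(u)\}\le s/5.$$
Hence $s\le2/5$. The same holds for the reversed order. There is therefore a point $\bar x\in Y$ such that each of the relations $x(u)\preceq\bar x$ and $x(u)\succeq\bar x$ holds on at least one fifth of $S$.

Set
$$S_-=\{u\in S\mid x(u)\preceq\bar x\},\qquad S_+=\{u\in S\mid x(u)\succ\bar x\}.$$
If $u\in S$ and $x(u)=\bar x$, then $\langle iu,\bar x\rangle>\delta$. By Lemma 2.2 this has probability at most $2e^{-d\delta^2/4}\le2e_0$ on the sphere. Consequently $P(S_-)\ge p/5$ and $P(S_+)\ge p/5-2e_0$.

By (1), the sets $e^{i\varphi}S_-$ and $S_+$ are at distance at least $\delta^2/12$. Lemma 2.2, applied to the distance from $e^{i\varphi}S_-$, shows that one of them has measure at most $2\exp(-d(\delta^2/24)^2)=2e_0$. Rotation preserves measure, so $p/5\le4e_0$. □

Let $N\ge1$ and $m\ge N+2$. Choose a uniformly random complex-orthonormal frame $u_1,\dots,u_{N+1}$ in a fixed complex subspace of dimension at least $m-1$. Write
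$$a_j(x)=\langle u_j,x\rangle,\qquad b_j(x)=\langle iu_j,x\rangle,$$
$$\varepsilon_0:=28N\exp\bigl(-(m-N-1)\delta^4/576\bigr).\tag{2}$$
We call $x$ *uninformed* if $|a_{N+1}(x)|\le\delta$ and $|b_{N+1}(x)|\le\delta$.

**Definition 3.1** Nonempty compact sets $B\supseteq Y_0\supseteq\dots\supseteq Y_{N+1}$ form a *$\delta$-chain* if $Y_0$ is not random and
$$Y_j=\{x\in Y_{j-1}\mid a_j(x)\ge\beta_j(x)\},$$
where $\beta_j$ depends, measurably, only on $u_1,\dots,u_{j-1}$, and $\beta_j\le\max\{b_{j-1},0\}-2\delta$ on $Y_{j-1}$ for $j\ge2$.

**Proposition 3.2** *Consider a $\delta$-chain.*

(i) *Let $1\le j\le N$, and let a ranking depend only on $u_1,\dots,u_{j-1}$. With probability at least $1-\varepsilon_0$, the least point of $Y_j$ is uninformed and is also the least point of $Y_{N+1}$.*

(ii) *A point of $B$ depending only on $u_1,\dots,u_N$ is uninformed with probability at least $1-\varepsilon_0$.*

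*Proof.* Let $x$ be the least point of $Y_j$, and put $e_0=\varepsilon_0/(28N)$. Given $u_1,\dots,u_{j-1}$, Proposition 3.1 yields $b_j(x)\le\delta$ except with probability $20e_0$.

Given $u_1,\dots,u_j$, the point $x$ is fixed, and each $u_l$ with $l>j$ is uniform on the sphere of a complex subspace of dimension at least $m-N-1$. By Lemma 2.2, $|a_l(x)|,|b_l(x)|\le\delta$ for all $l>j$, except with probability $8Ne_0$.

Outside these events we obtain successively $\beta_l(x)\le-\delta\le a_l(x)$ for $l=j+1,\dots,N+1$. Thus $x\in Y_{N+1}\subseteq Y_j$, which proves (i). The estimate for $l=N+1$ also proves (ii). □

Our chains are built from the affine functions
$$R_1=a_1-\sqrt{c_t},\qquad R_j=a_j-b_{j-1}\ \ (2\le j\le N),\qquad R_{N+1}=a_{N+1}-\sqrt{c_t}\,b_N.$$
Their gradients are mutually orthogonal, and $1\le\|\nabla R_j\|^2\le2$. Set
$$\xi=\sqrt{c_t}\,(1+it)\sum_{j=1}^Nt^{j-1}u_j+t^N\bar\omega_tu_{N+1},$$
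and let $w_j=\sqrt{c_t}\,t^{j-1}$ for $j\le N$ and $w_{N+1}=t^N$. Comparing coefficients gives
$$\|\xi\|=1,\qquad R_j(\xi)=0,\qquad\omega_t\xi=\sum_{j=1}^{N+1}w_j\nabla R_j,\qquad\sqrt{c_t}\,t^N\le w_j\le1.\tag{3}$$

## 4. Lower bounds on the rate of convergence

We first fix the number of rounds.

**Theorem 4.1** *Let $k\ge1$, $0<\varepsilon<1$ and $m\ge k+2$. Define $\varepsilon_0$ by (2) with*
$$N=k,\qquad\delta=\frac{\mu\,\varepsilon^2\rho^{2k}}{32Lk}.$$
*There is a random full-dimensional polytope $X\subset R^{2m}$ such that every method of width $Q$ for $VI(X,F_0)$ satisfies*
$$P\{\|x^k-x^*\|\ge(1-\varepsilon)\rho^k\|x^*\|>0\}\ge1-(kQ+1)\varepsilon_0.$$

*Proof.* Take $t=\rho$. Fix a polytope $Y_0\subseteq B$ containing the ball of radius $3/2$ about the origin. Impose successively the constraints
$$R_1\ge0,\quad R_2\ge-2\delta,\quad\dots,\quad R_{k+1}\ge-2\delta.$$
This gives a $\delta$-chain. Let $X=Y_{k+1}$. It contains $\xi$, and $\xi+su_1$ is an interior point for small $s>0$. By strong monotonicity and (3),
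$$\mu\|x^*-\xi\|^2\le-\langle F_0(\xi),x^*-\xi\rangle=-\sum_jw_jR_j(x^*)\le2k\delta.$$
Hence $\|x^*-\xi\|\le\varepsilon\rho^k/4$.

Fix the seed. Consider a simulated run in which the queries of round $j$ are answered by least points of $Y_j$. By induction, these queries depend only on $u_1,\dots,u_{j-1}$, and the final estimate depends only on $u_1,\dots,u_k$. We may project the estimate onto $B$, since this does not increase its error.

By Proposition 3.2, except with probability $(kQ+1)\varepsilon_0$, all simulated answers are correct for $X$ and the estimate is uninformed. The actual run then coincides with the simulated one. The component of $\xi$ in the complex line through $u_{k+1}$ has norm $\rho^k$, so
$$\|x^k-x^*\|\ge\rho^k-2\delta-\varepsilon\rho^k/4\ge(1-\varepsilon/2)\rho^k.$$
Since $0<\|x^*\|\le1+\varepsilon/4$, the assertion follows. □

The probability tends to one as $m\to\infty$, even if $Q=\lfloor\exp(m\delta^4/1152)\rfloor$. Thus the bound $\rho^k\|x^*\|$ of Lemma 2.1 is asymptotically exact, including its constant.

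In Theorem 4.1 the dimension grows with $k$, which leaves open the possibility of eventual superlinear convergence on each fixed problem. The next theorem excludes it.

**Theorem 4.2** *For every $0<\rho'<\rho$ there are $\gamma>0$ and $m_0$ with the following property. For each $m\ge m_0$ there is a random compact convex subset $X$ of the unit ball of $R^{2m}$ such that every method of width $Q\le e^{\gamma m}$ for $VI(X,F_0)$ satisfies*
$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\rho'\quad\text{almost surely.}$$

*Proof.* We nest infinitely many chains. Fix $N\ge1$ and set
$$\eta=\frac1{2N+1},\qquad t=\rho\,\frac{1-\eta}{1+\eta}=\frac{\rho N}{N+1},$$
$$\delta=\frac{\eta\sqrt{c_t}\,t^N}4,\qquad\ell=\frac{t^N}2,\qquad r=\frac{\eta\ell}8,\qquad\lambda=\frac r2.$$
Then
$$\lambda\ge\frac{\rho^N}{32e(2N+1)}.\tag{4}$$
Define the *cell* with center $y$ and size $\sigma$ by
$$\mathcal C(y,\sigma)=\{x\mid\|x-y\|\le\sigma,\ |\langle F_0(y),x-y\rangle|\le\sigma^2\}.$$

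*Step 1: a chain inside a cell.* Given $\mathcal C(y,\sigma)$, substitute $x=y+\sigma v/2$. Then $F_0(x)=(\sigma/2)\tilde F(v)$, where
$$\tilde F(v)=\omega_\rho v+q,\qquad q=2\omega_\rho y/\sigma.$$
Cells of $F_0$ become cells $\tilde{\mathcal C}$ of $\tilde F$, with sizes multiplied by $2/\sigma$. In particular, the given cell becomes $\tilde{\mathcal C}(0,2)\subseteq B$.

Choose the random frame complex-orthogonal to $q$, and put $z=(1-\eta\omega_t)\xi$. The choice of $t$ gives $\omega_\rho(1-\eta\omega_t)=\omega_t-\eta$. With (3), this yields
$$(\omega_\rho+\eta)z=(1-\eta^2)\sum_jw_j\nabla R_j,\qquad R_j(z)=-\eta w_j\|\nabla R_j\|^2.\tag{5}$$
Since $2\delta\le\eta w_j/2$, the numbers
$$\Lambda_j=\frac{(1-\eta^2)w_j}{-R_j(z)-2\delta}$$
lie in $(0,2/\eta]$. For $0\le j\le N+1$ let
$$h_j(v)=\frac\eta2\|v\|^2+\sum_{s=1}^j\frac{\Lambda_s}2\max\{-R_s(v)-2\delta,0\}^2,$$
and write $h=h_{N+1}$. Neither $\Lambda_j$ nor $h(z)$ depends on the frame. Define compact convex sets
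$$Y_j=\{v\in\tilde{\mathcal C}(0,2)\mid h_j(v)-\langle q,v\rangle\le h(z)+\eta\ell^2/8\}.$$
They contain $z$, because $\|z\|\le4/3$ and $\langle q,z\rangle=0$. If $\zeta(v)\ge0$ is the slack in the inequality defining $Y_{j-1}$, then $v\in Y_{j-1}$ belongs to $Y_j$ exactly when
$$R_j(v)\ge-2\delta-\sqrt{2\zeta(v)/\Lambda_j}.$$
Hence these sets form a $\delta$-chain.

*Step 2: the next cell.* Put $Y=Y_{N+1}$ and $W=\{p\in Y\mid\|p-z\|\ge\ell\}$. We claim:

(a) every uninformed point is at distance at least $\ell$ from $z$;

(b) $\tilde{\mathcal C}(z,r)\subseteq Y$;

(c) $\langle\tilde F(v),p-v\rangle\ge0$ for all $v\in\tilde{\mathcal C}(z,r)$ and $p\in W$.

For (a), the distance is at least $(1-\eta)t^N-\sqrt2\,\delta\ge t^N/2$, since $\eta\le1/3$ and $\delta\le t^N/12$.

By (5), $\nabla h(z)=-\omega_\rho z$. Let $D(v)=h(v)-h(z)-\langle\nabla h(z),v-z\rangle$. Then
$$Y=\{v\in\tilde{\mathcal C}(0,2)\mid D(v)\le\langle\tilde F(z),v-z\rangle+\eta\ell^2/8\}.$$
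Because the $\nabla R_j$ are orthogonal, $\nabla h$ has Lipschitz constant at most $\eta+4/\eta\le5/\eta$. Thus
$$\frac\eta2\|v-z\|^2\le D(v)\le\frac5{2\eta}\|v-z\|^2.$$

Let $v\in\tilde{\mathcal C}(z,r)$. Then $\|v\|\le2$ and $|\langle q,v\rangle|=|\langle q,v-z\rangle|\le r^2+4r/3\le4$. Moreover,
$$D(v)-\langle\tilde F(z),v-z\rangle\le3r^2/\eta\le\eta\ell^2/8.$$
This proves (b). If also $p\in W$ and $\Delta=\|p-z\|\ge\ell$, then
$$\begin{aligned}\langle\tilde F(v),p-v\rangle&=\langle\tilde F(z),p-z\rangle-\langle\tilde F(z),v-z\rangle+\langle\omega_\rho(v-z),p-v\rangle\\&\ge\tfrac38\eta\Delta^2-r^2-r(\Delta+r)>0,\end{aligned}$$
because $r\le\eta\Delta/8$. This proves (c).

*Step 3: the feasible set.* Start with the unit ball $\mathcal C^1=\mathcal C(0,1)$. In phase $l$, apply Steps 1 and 2 to $\mathcal C^l$ with a fresh frame. Denote by $Y^l$, $W^l$ and $\mathcal C^{l+1}$ the sets $Y$, $W$ and $\tilde{\mathcal C}(z,r)$ in the original coordinates. The cell $\mathcal C^l$ has size $\lambda^{l-1}$, and the cells shrink to a point $x^*$. Let
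$$X=\overline{\operatorname{conv}}\Bigl(\{x^*\}\cup\bigcup_lW^l\Bigr).$$
By (c), $x^*$ solves $VI(X,F_0)$. With $U^l=W^1\cup\dots\cup W^{l-1}$, property (b) gives
$$\operatorname{conv}(U^l\cup W^l)\subseteq X\subseteq\operatorname{conv}(U^l\cup Y^l).\tag{6}$$

*Step 4: a phase usually answers $N$ rounds.* Let $\mathcal F_l$ be generated by the seed and the frames of the phases before $l$. For a ranking $\preceq$, let $\Psi(p)$ be the least point of $\operatorname{conv}(U^l\cup\{p\})$. Order the points $p$ by $\Psi(p)$, breaking ties lexicographically, and call this order $\preceq'$.

This is again a ranking. Indeed, for compact $K$ the set $\bigcup_{p\in K}\operatorname{conv}(U^l\cup\{p\})$ is compact. The points $p\in K$ whose hull contains its least point form a compact set, of which we take the lexicographic minimum. These operations are Borel.

For convex $K$, the union above equals $\operatorname{conv}(U^l\cup K)$. Hence, by (6), if the $\preceq'$-least point $p$ of $Y^l$ lies in $W^l$, then $\Psi(p)$ is the $\preceq$-least point of $X$.

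We now define integers $k_l$, starting from $k_1=0$, such that $k_l$ and the true answers of the first $k_l$ rounds are $\mathcal F_l$-measurable. In phase $l$, simulate the next $N$ rounds. In the $j$th of them, answer each query by $\Psi(p)$, where $p$ is the $\preceq'$-least point of the set $Y_j$ of this phase.

Given $\mathcal F_l$, the queries of that round depend only on $u_1,\dots,u_{j-1}$. By Proposition 3.2 and (a), all the points $p$ are least in $Y^l$ and belong to $W^l$, except with conditional probability at most
$$\pi:=NQ\varepsilon_0.$$
This success event is $\mathcal F_{l+1}$-measurable. On it the simulated answers are the true ones, and we set $k_{l+1}=k_l+N$. Otherwise we discard the simulation and set $k_{l+1}=k_l$.

Assume $\pi<1$. The strong law for bounded martingale differences gives
$$\liminf_{l\to\infty}k_l/l\ge(1-\pi)N\quad\text{almost surely.}\tag{7}$$

*Step 5: the errors.* Let $x$ be an $\mathcal F_l$-measurable point. If $\|x-x^*\|<\lambda^{l+s-1}$, then in the coordinates of each phase $l,\dots,l+s-1$, the point $x$ is within $2r<\ell$ of that phase's $z$. So is its projection onto $B$. By (a) and Proposition 3.2(ii), each of these $s$ events has probability at most $\varepsilon_0$, given the seed and the earlier phases. Therefore
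$$P\{\|x-x^*\|<\lambda^{l+s-1}\mid\mathcal F_l\}\le\varepsilon_0^s.$$

Apply this with $s=\lceil\sqrt l\,\rceil$ to the at most $Nl$ estimates $x^k$ with $1\le k\le k_l$. By the Borel–Cantelli lemma, almost surely, for all large $l$ they all satisfy $\|x^k-x^*\|\ge\lambda^{l+\sqrt l}$. For each $k$ take the least $l$ with $k_l\ge k$. Then (7) gives
$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\lambda^{1/((1-\pi)N)}.\tag{8}$$

By (4), we can choose $N$ with $\lambda^{1/N}>\rho'$. For $\gamma=\delta^4/1152$ and $Q\le e^{\gamma m}$ we have $\pi\to0$ as $m\to\infty$. This completes the proof. □

By Fubini's theorem, every such method has a nonrandom set $X$ on which the conclusion holds for almost every seed.

A polynomial dimension suffices if we give up a constant in the exponent. Let $\kappa=L/\mu\ge2$, so that $1/\kappa\le\log(1/\rho)\le2/\kappa$. Take $N=\lceil C\kappa\log\kappa\rceil$ with a large absolute constant $C$. Then $\lambda\ge\rho^{2N}$ and $\delta\ge\kappa^{-O(1)}$. For a suitable $m=\kappa^{O(1)}\log(2Q)$ we have $\pi\le1/3$, and the right side of (8) is at least $\rho^3$.

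## 5. Feasible sets given by equality constraints

One might expect the equations $R_j=0$, which have the same solution $\xi$, to serve equally well in Theorem 4.1. They do not.

**Theorem 5.1** *Let $K\subset R^n$ be compact and convex with nonempty interior, and let $F$ be continuous and strictly monotone on $K$. Fix $1\le d<n$ and $\tau,\varepsilon>0$. Let $\mathcal E$ be the family of $d$-dimensional affine subspaces containing the center of a ball of radius $\tau$ in $K$. There is a random $C^\infty$ function $\theta$, whose law depends only on $F,K,d,\tau,\varepsilon$, with the following property. For each $E\in\mathcal E$, with probability at least $1-\varepsilon$, every global minimizer of $\theta$ over $K\cap E$ is within $\varepsilon$ of the solution $x^*(E)$ of $VI(K\cap E,F)$.*

*Proof.* Among subspaces meeting $\operatorname{int}K$, the set $K\cap E$ depends continuously on $E$. By compactness and uniqueness, so does $x^*(E)$.

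Fix $E_0\in\mathcal E$ with normal space $V_0$. Choose $y\in E_0\cap\operatorname{int}K$ within $\varepsilon/2$ of $x^*(E_0)$. By continuity there are a ball $B_0\subseteq K$, with center $y$ and radius $r$, and a neighborhood $\mathcal N$ of $V_0$ with this property: if $E$ meets $B_0$ and its normal space lies in $\mathcal N$, then all of $B_0$ is within $\varepsilon$ of $x^*(E)$.

Choose an open neighborhood $\mathcal G=\mathcal G^{-1}$ of the identity in $O(n)$ with $\mathcal G\mathcal GV_0\subseteq\mathcal N$. Apply Lemma 2.3 to $\mathcal O=\mathcal GV_0$, obtaining a Borel set $A_0$. Write $P_V$ for orthogonal projection onto $V$.

The pairs $(V,w)$ with $V\in\mathcal O$ and $w\in P_VA_0$ form an analytic set of positive measure. By the Jankov–von Neumann theorem we can select measurably, for each pair, a point of $A_0$ projecting to $w$. By Lusin's theorem the selection is continuous on a compact set of pairs of positive measure. The image of that set is a compact set $A_1\subseteq A_0$. Its projection has positive measure for a positive-measure set of $V\in\mathcal O$, and is null for almost every $V\notin\mathcal O$. After a dilation, $A_1$ lies in the ball of radius $r/2$ about the origin.

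Let $g$ be Haar-uniform on $\mathcal G$, and let $w$ be independent and uniform on this ball. Put
$$A=y+w+gA_1\subseteq B_0.$$
This random set has two properties.

First, a fixed $E$ with normal space $V\notin\mathcal N$ misses $A$ almost surely. Indeed, $g^{-1}V$ has an absolutely continuous law and lies outside $\mathcal O$. Thus $P_VgA_1$ is almost surely null, while $P_Vw$ has a density. By the choice of $B_0$ and $\mathcal N$, it follows that for every fixed $E\in\mathcal E$, almost surely all points of $A\cap E$ are within $\varepsilon$ of $x^*(E)$.

Second, $E_0$ meets $A$ with positive probability. It does so exactly when $-P_{V_0}w\in P_{V_0}gA_1$, and $g^{-1}V_0$ has a positive density on $\mathcal O$. Since $A$ is the image of $A_1$ under a rigid motion with an integrable density, continuity of translations in $L^1$ shows that the probability of meeting $E$ is continuous in $E$. It is therefore bounded below on a neighborhood of $E_0$.

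Finitely many such neighborhoods cover the compact family $\mathcal E$. Take enough independent copies of each corresponding random set that every fixed $E\in\mathcal E$ meets their union $Z\subseteq K$ with probability at least $1-\varepsilon$. For each of the finitely many sets $A_1$, fix a nonnegative smooth function vanishing exactly on it. Let $\theta$ be the product of the correspondingly moved copies of these functions. Its zero set is $Z$. Whenever $Z$ meets $E$, the minimizers over $K\cap E$ are exactly the points of $Z\cap E$, and the first property applies. □

With $K$ a box, this covers polytopes $\{x\mid Mx=b,\ 0\le x\le\bar x\}$ with unknown $M$ and $b$, provided the rank of $M$ and a Slater margin are known. There is no conflict with Theorem 4.1: adding slack variables there would let an objective depend on the values of the hidden constraints.

## 6. Concluding remarks

For the linear mapping $F_0$, the Newton subproblem of [17] returns the solution at once. By Theorem 4.2, in high dimension no replacement of that subproblem by a bounded number of optimization problems over $X$ can converge superlinearly on all compact convex sets. This includes quasi-Newton trust region models, random metrics and nonconvex models.

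The lower bounds assume that an objective depends on $X$ only through earlier answers. Global minimization of the regularized gap function itself, and reformulations that use an explicit description of $X$ as in [1], lie outside the model. Theorem 5.1 concerns information only, and we do not claim that its objective can be minimized efficiently. We have not determined the smallest dimension in which the factor $\rho$ is nearly optimal for randomized methods.
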